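# A Logarithmic Lower Bound for the Least-Squares Solution of PDE of Monge-Ampère Type

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note determines how fast the least-squares functional $J$ of the elliptic $\sigma_2$-problem can be made small. The domain is a bounded convex polytope in $\mathbb R^n$, $n\ge2$, the right-hand side $f$ is positive, and the boundary data vanish. This includes the example by which Sorensen and Glowinski motivate the least-squares method.

We prove that $J(\psi)\ge c/\log(2+\|D^2\psi\|_{L^p})$ for every $p>2$. For $n\ge3$, conforming finite elements of fixed degree on shape-regular meshes need exponentially many cells, in terms of $1/\varepsilon$, to reach $J\le\varepsilon$. In the plane, for Lipschitz $f$ bounded away from zero, we find the exact asymptotic constant for $p=\infty$. For the unit square with $f=1$ it is $(\pi-2)/4$.

On the cube with bounded $f$, no splitting method with bounded coefficients reduces $J$ faster than order $1/k$ in $k$ steps, and this order is attained. The block relaxation algorithm, with any fixed parameter in $(0,2)$, has exact order $k^{-1/2}$.

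## 1 Introduction

### 1.1 Generalities

This note concerns the cost of approximating the following boundary value problem:

Find $\psi$ such that
$$\sigma_2(D^2\psi)=f,\quad \Delta\psi>0\ \text{ in }\Omega,\qquad \psi=0\ \text{ on }\partial\Omega. \tag{1.1}$$
Here (i) $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded open convex polytope, (ii) $f\in L^1(\Omega)$ is positive, and (iii) $\sigma_2(A)=\frac12[(\operatorname{tr}A)^2-|A|^2]$, with $|A|^2=A:A$ the squared Frobenius norm. These assumptions hold throughout. For $n=2$, (1.1) is the Monge-Ampère equation.

For a symmetric matrix $A$, put $\mathcal MA=(\operatorname{tr}A)I-A$. This is the gradient of $\sigma_2$ at $A$, and
$$\mathcal MA:B=A:\mathcal MB,\qquad \mathcal MA:A=2\sigma_2(A),\qquad |\mathcal MA|^2=(n-2)(\operatorname{tr}A)^2+|A|^2 .$$
The equation asks that $D^2\psi(x)$ lie in
$$K(x)=\bigl\{P=P^T:\ \operatorname{tr}P=(2f(x)+|P|^2)^{1/2}\bigr\}.$$
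If $P\in K(x)$, then $\operatorname{tr}P>|P|$, so $\mathcal MP$ is positive definite.

### 1.2 On the least-squares method

Let $\mathcal V=H^2(\Omega)\cap H^1_0(\Omega)$. The least-squares method minimizes $\frac12\|D^2\psi-P\|_2^2$ over $\psi\in\mathcal V$ and fields $P(x)\in K(x)$. Eliminating $P$ leaves
$$J(\psi)=\frac12\int_\Omega \operatorname{dist}\bigl(D^2\psi(x),K(x)\bigr)^2\,dx .$$
Let $\Pi$ be the $L^2$-orthogonal projection onto $D^2\mathcal V$, and let $0<\omega<2$. The block relaxation algorithm is
$$P^{k+1}(x)\in\operatorname*{argmin}_{P\in K(x)}|D^2\psi^k(x)-P|,\qquad D^2\psi^{k+1}=(1-\omega)D^2\psi^k+\omega\,\Pi P^{k+1}. \tag{1.2}$$
Nearest points are always chosen measurably.

The formulation is due to Dean and Glowinski [2]. Sorensen and Glowinski [1] reduced the local step of (1.2) to an eigenvalue decomposition and one scalar equation. Their motivating example is $\Omega=(0,1)^n$, $f=1$, for which (1.1) has no solution smooth up to the boundary. Implementations, including adaptive ones, are given in [3, 4, 5].

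The closest convergence results assume a smooth solution in two dimensions. Peruso and Sorella [6] prove local linear convergence of the relaxation on the torus and on smooth convex domains. Peruso [7] proves local convergence and optimal-order error estimates on convex polygons, in particular for $C^1$ elements. Vertex singularities of Monge-Ampère solutions are studied in [8, 9]. We know of no earlier quantitative lower bound for $J$.

### 1.3 The minimization problem

Our results are organized around the following problem.

**Problem Jmin**
$$m(\Lambda)=\inf\{J(\psi):\ \psi\in\mathcal V,\ \|D^2\psi\|_\infty\le\Lambda\}.$$

Section 2 shows that $m(\Lambda)\ge c/\log(2+\Lambda)$ and gives the corresponding bound for meshes. Section 3 computes $\lim m(\Lambda)\log\Lambda$ in the plane, for Lipschitz $f$ bounded away from zero. Section 4 treats iterative methods and shows that the bounds are attained in order on the cube. For the cube with $f=1$, the cost of reaching $J\le\varepsilon$ is as follows.

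| Resource | Order |
|---|---|
| Size of the Hessian | $\exp(\Theta(1/\varepsilon))$ |
| Cells of a conforming shape-regular discretization, $n\ge3$ | $\exp(\Theta(1/\varepsilon))$ |
| Steps of the best splitting method with bounded coefficients | $\Theta(1/\varepsilon)$ |
| Steps of algorithm (1.2) | $\Theta(1/\varepsilon^2)$ |

All statements concern $J$ itself, and the iterations are taken at the continuous level. We make no claim about the discrete residuals of mixed schemes, or about the distance to the viscosity solution.

The letters $c,C$ denote positive constants that may depend on $\Omega$, $f$ and the fixed parameters of a statement. We use the fact that $\Delta:\mathcal V\to L^2(\Omega)$ is an isomorphism on a bounded convex domain [10, Theorem 3.2.1.2].

## 2 Formulation and Analysis of a Lower Bound for Problem Jmin

The idea is to find a matrix field that pairs positively with $K(x)$ and is orthogonal to all Hessians in $D^2\mathcal V\cap L^p$, $p>2$. Its squared $L^2$ norm will diverge only logarithmically.

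Write $\Omega=\{\ell_1>0,\dots,\ell_M>0\}$, with one affine function for each facet and unit gradients $\nu_i=\nabla\ell_i$. Put
$$d=\min_i\ell_i=\operatorname{dist}(\cdot,\partial\Omega),\qquad \rho=\min_{i<j}(\ell_i+\ell_j).$$
For $i\ne j$, either $\nu_i,\nu_j$ are independent or $\ell_i+\ell_j$ is a positive constant. Hence a measurable set $T\subset\Omega$ of diameter $h$ satisfies $|T\cap\{\rho\le\delta\}|\le Ch^{n-2}\delta^2$. Summing over dyadic values of $\rho$ gives, for $0<q<2$,
$$\int_{T\cap\{\rho\le\delta\}}\rho^{-q}\le Ch^{n-2}\delta^{2-q},\qquad \int_{T\cap\{\rho>\delta\}}\rho^{-2}\le Ch^{n-2}\log(2+1/\delta). \tag{2.1}$$

For $q=2$, the next lemma is the classical Miranda-Talenti identity for flat boundaries (see [10] for polygons). We need it for unequal exponents.

**Lemma 2.1** *Let $1<q\le2$ and $1/p+1/q=1$. If $\phi\in W^{2,q}(\Omega)$ and $\psi\in W^{2,p}(\Omega)$ vanish on $\partial\Omega$, then*
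$$\int_\Omega\mathcal MD^2\phi:D^2\psi=0 .$$
*In particular, $\int_\Omega\sigma_2(D^2\psi)=0$ and $\|D^2\psi\|_2=\|\Delta\psi\|_2$ for $\psi\in\mathcal V$.*

**Proof:** The traces of $\nabla\phi$ and $z=\nabla\psi$ are normal to each facet. We show that
$$B(v)=\int_\Omega\Bigl(\operatorname{div}v\,\operatorname{div}z-\sum_{i,j}\partial_iv_j\,\partial_jz_i\Bigr)$$
vanishes for every vector field $v\in W^{1,q}$ that is normal to each facet.

The functional $B$ is continuous on $W^{1,q}$. Replacing $v$ by $v\min(1,s/|v|)$ and letting $s\to\infty$, we may assume $v$ bounded. Let $\chi_\delta$ be $\log(\rho/\delta^2)/\log(1/\delta)$, truncated to $[0,1]$. By (2.1), $\|\nabla\chi_\delta\|_2\to0$, so $\chi_\delta v\to v$ in $W^{1,q}$.

We may therefore assume that $v$ vanishes near every intersection of two facets. By a partition of unity, we may assume that $v$ is supported in a ball which either lies in $\Omega$ or meets $\Omega$ in a half-ball.

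In the first case, $B(v)=0$ by smoothing $v$ and integrating by parts twice. In the second, extend $v$ and $z$ across the facet, with odd tangential components and even normal component. The extensions are in $W^{1,q}$ and $W^{1,p}$, and the integrand is even. This reduces the second case to the first. ■

**Lemma 2.2** *The function $w=-(\sum_i1/\ell_i)^{-1}$ vanishes on $\partial\Omega$, belongs to $W^{2,q}(\Omega)$ for all $q<2$, and satisfies*
$$c\,d^3I\le D^2w\le C\rho^{-1}I .$$

**Proof:** We have $d/M\le|w|\le d$ and $|\nabla w|\le1$. Differentiation and Lagrange's identity give
$$D^2w=2|w|^3\sum_{i<j}\frac{v_{ij}v_{ij}^T}{\ell_i\ell_j},\qquad v_{ij}=\frac{\nu_i}{\ell_i}-\frac{\nu_j}{\ell_j}.$$
Since $|v_{ij}|\le1/\ell_i+1/\ell_j\le1/|w|$, the pair $(i,j)$ contributes at most $2/(\ell_i+\ell_j)$ in norm. This proves the upper bound, and (2.1) gives the integrability.

Since $\Omega$ is bounded, compactness gives $c>0$ such that each unit vector $\xi$ has $\nu_i\cdot\xi\ge c$ and $\nu_j\cdot\xi\le-c$ for some $i,j$. That pair alone gives $\xi^TD^2w\,\xi\ge c\,d^3$. ■

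Now let $\psi\in\mathcal V$ have Hessian $A\in L^p$, $p>2$. Let $P(x)\in K(x)$ be nearest to $A(x)$, and put $E=A-P$. Then $\|E\|_2^2=2J(\psi)$. Since $\mathcal MP$ is positive definite,
$$\mathcal MD^2w:P=D^2w:\mathcal MP\ge c\,d^3\operatorname{tr}P .$$
On the other hand, $\int\mathcal MD^2w:A=0$ by Lemma 2.1. Let $U\subset\Omega$ be any measurable set on which $\rho$ is bounded away from zero. Writing $A=P+E$ on $U$, we obtain
$$c\int_Ud^3\operatorname{tr}P\le\|E\|_2\Bigl(\int_U\rho^{-2}\Bigr)^{1/2}+\int_{\Omega\setminus U}\frac{|A|}{\rho}. \tag{2.2}$$
Because $\operatorname{tr}P\ge\sqrt{2f}$, there are $\delta_0,c_0>0$ such that the left side is at least $c_0$ whenever $U\supset\{\rho>\delta_0\}$.

**Theorem 2.3** *Let $2<p\le\infty$. Every $\psi\in\mathcal V$ with $D^2\psi\in L^p$ satisfies*
$$J(\psi)\ge\frac{c(\Omega,f,p)}{\log(2+\|D^2\psi\|_p)} .$$

**Proof:** It suffices to treat finite $p$. Take $U=\{\rho>\delta\}$ with $\delta\le\delta_0$. Then (2.1), (2.2) and Hölder's inequality give
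$$c_0\le C\|E\|_2\sqrt{\log(2+1/\delta)}+C\delta^{1-2/p}\|A\|_p .$$
Choose $\delta=\delta_1(2+\|A\|_p)^{-p/(p-2)}$, with $\delta_1\le\delta_0$ so small that the last term is at most $c_0/2$. ■

**Comment:** Inequality (2.2) uses only $\sigma_2(P)\ge f$ and $\operatorname{tr}P>0$. By Maclaurin's inequality, the theorem therefore also holds for the constraint $\det P=f$, $P>0$, in every dimension. This covers the three-dimensional functional of [4]. Boundary values given by $g\in W^{2,p}(\Omega)$ only add $C\|D^2g\|_p$ to the right side of (2.2), so the theorem persists when this norm is small enough.

For finite elements, no bound on the Hessian has to be assumed.

**Theorem 2.4** *Let $\Omega$ be partitioned into $N$ convex cells $T$ of diameters $h_T$, each containing a ball of radius $\varsigma h_T$. Let $\psi\in\mathcal V$ be a polynomial of degree at most $r$ on each cell. Then, with $c=c(\Omega,f,\varsigma,r)$,*
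$$J(\psi)\ge\frac{c}{\log(2+1/\min_Th_T)}\quad(n\ge2),\qquad J(\psi)\ge\frac{c}{\log(2+N)}\quad(n\ge3).$$

**Proof:** For small $\eta>0$, let
$$U=\bigcup_T\{x\in T:\rho(x)>\eta h_T^{n+5}\},\qquad \mathcal I=\int_Ud^3\operatorname{tr}P .$$
Each cell contains a ball $B_T$ of radius $\varsigma h_T/2$ on which $d\ge\varsigma h_T/2$. Since $\rho\ge2d$ and $h_T\le\operatorname{diam}\Omega$, a small $\eta$ ensures $B_T\subset U$ and $\{\rho>\delta_0\}\subset U$.

Equivalence of norms on polynomials and the inequality $|P|\le\operatorname{tr}P$ give
$$\|A\|_{L^\infty(T)}\le Ch_T^{-n}\int_{B_T}(|P|+|E|)\le Ch_T^{-n-3}(\mathcal I+\|E\|_2).$$
By (2.1), $\int_{T\setminus U}\rho^{-1}\le C\eta h_T^{2n+3}$. Since $\sum h_T^n\le C$, the last term of (2.2) is at most $C\eta(\mathcal I+\|E\|_2)$. Fix $\eta$, independently of the mesh, so that the multiple of $\mathcal I$ is absorbed on the left. This yields
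$$c\le\|E\|_2^2\Bigl(1+\int_U\rho^{-2}\Bigr).$$

By (2.1), the cells with $h_T\ge\tau$ together contribute at most $C\log(2+1/\tau)$ to the integral. Taking $\tau=\min h_T$ proves the first bound.

If $n\ge3$, take $\tau=N^{-2}$. Each cell with $h_T<\tau$ contributes at most
$$Ch_T^{n-2}\log(2+1/h_T)\le C\tau^{1/2}=C/N .$$
This proves the second bound. ■

For $n\ge3$, a conforming method of this kind with at least one local subproblem per cell must thus solve exponentially many of them, however the mesh is adapted.

## 3 Asymptotic Solution of Problem Jmin in the Plane

In this section $n=2$, and $f$ is Lipschitz and positive on $\bar\Omega$. Let $u\in C(\bar\Omega)$ be the convex Alexandrov solution of (1.1). We use the following standard facts [11].

* The solution $u$ exists, is unique, and belongs to $C^2(\Omega)$.
* Monge-Ampère measures converge weakly under locally uniform convergence of convex functions.
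* If $v\le0$ is convex with Monge-Ampère measure at least $f\,dx$, then $v\le u$.
* If $v$ is convex and $u\le v\le0$, then $\partial v(\Omega)\subset\partial u(\Omega)$.

At a vertex $z$ of opening $\alpha=\alpha_z<\pi$, take polar coordinates $(r,\theta)$ with $0<\theta<\alpha$. Put $\gamma=\min(\theta,\alpha-\theta)$ and
$$u_z(\theta)=\lim_{r\downarrow0}\frac{u(r,\theta)}{r}.$$
By convexity, the quotient decreases to its limit.

**Lemma 3.1** *We have $-C\gamma^{2/3}\le u_z\le0$.*

**Proof:** After an affine change of variables, $z=0$ and the two sides at $z$ lie on the positive axes. Put $s=x_1+x_2$, $t=x_1/s$ and $s_0=3\max_{\bar\Omega}s$. Let
$$u_0=-s(s_0-s)G(t),\qquad G(t)=(t(1-t))^{2/3}.$$
In the unimodular frame $(t,1-t)$, $(1,-1)$, the Hessian of $u_0$ is
$$\begin{pmatrix}2G&G'\\ G'&|G''|(s_0-s)/s\end{pmatrix}.$$
We have $2G|G''|=G'^2+\frac83(t(1-t))^{1/3}$ and $(s_0-s)/s\ge2$. The determinant is therefore at least $G'^2+\frac{16}3(t(1-t))^{1/3}\ge c$. Comparison gives $u\ge Cu_0$, which implies the claim. ■

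Next we replace $u$ by a function that is exactly conical near each vertex.

**Lemma 3.2** *For small $\delta>0$ there is a convex $v\in C^{1,1}_{\rm loc}(\Omega)$, with $u\le v\le0$, such that:*

1. *$|D^2v|\le C\delta^{-4}/r$ a.e., where $r$ is the distance to the nearest vertex;*
2. *$v=r\,v_z(\theta)$ within distance $\delta/2$ of each vertex $z$;*
3. *$\int_\Omega\operatorname{dist}(D^2v,K(x))^2\,dx\le C\delta$.*

**Proof:** Fix a smooth probability density $\zeta$ with compact support in $\Omega$. Let $\eta=\delta\operatorname{diam}\Omega$, and put
$$\bar u(x)=(1-\eta)\int u\bigl((1-\delta^2)x+\delta^2y\bigr)\zeta(y)\,dy .$$
This function is smooth, convex and nonpositive, with $|D^2\bar u|\le C\delta^{-4}$. Concavity of $\det^{1/2}$ gives $\det D^2\bar u\ge f-C\delta$.

Suppose $d(x)\ge\delta$ and $x'=(1-\delta^2)x+\delta^2y$. Then $x=(1-\eta)x'+\eta x''$ for some $x''\in\Omega$, so $u(x)\le(1-\eta)u(x')$. Thus $\bar u\ge u$ on $\{d\ge\delta\}$.

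Choose a smooth $\chi\ge0$ with $|D^2\chi|\le C\delta^{-2}$, which vanishes on $\{d\ge2\delta\}$ and exceeds $\|u\|_\infty$ on $\{d\le\delta\}$. A sum of cutoffs in $\ell_i/\delta$ will do. Let $\Psi=\bar u+\chi$ on $\bar\Omega$, except that $\Psi=0$ at the vertices. Let $v$ be the convex envelope of this lower semicontinuous function. Then $\max(u,\bar u)\le v\le0$, and $v=\bar u$ on $\{d\ge2\delta\}$.

By Carathéodory's theorem, each $x\in\Omega$ is a convex combination, with positive weights, of at most three affinely independent points where $v=\Psi$, and $v$ is affine on their convex hull. Each of these contact points is a vertex or has $d>\delta$. Let $\lambda$ be the total weight of those that are not vertices. Since $v<0$ in $\Omega$, we have $\lambda\ge|v(x)|/\|u\|_\infty>0$.

As is usual for convex envelopes (compare [13]), we move these points by $\pm h/\lambda$. For $|h|\le\lambda\delta$ this gives
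$$v(x+h)+v(x-h)-2v(x)\le C\delta^{-4}|h|^2/\lambda .$$
Hence $v\in C^{1,1}_{\rm loc}$. If there are three contact points, $v$ is affine near $x$. Otherwise at most one is a vertex, and then $\lambda\ge r/\operatorname{diam}\Omega$. This proves 1.

Let $\ell,\ell'$ define the sides at $z$. All contact points other than $z$ lie in $\{\ell+\ell'\ge\delta\}$. So if $|x-z|<\delta/2$, then $z$ is one of the contact points of $x$, and $v$ is affine on $[z,x]$. This proves 2.

The inclusion $\partial v(\Omega)\subset\partial u(\Omega)$ gives $\int\det D^2v\le\int f$. Therefore
$$\int|\det D^2v-f|\le2\int(f-\det D^2v)^+\le C\delta .$$
For a matrix $A\ge0$, choose $t$ with $A+tI\in K(x)$. Expanding the determinant about the smaller of these two matrices shows that $t^2\le|\det A-f(x)|$. Thus
$$\operatorname{dist}(A,K(x))^2\le2|\det A-f(x)|\qquad(A\ge0), \tag{3.1}$$
and 3 follows. ■

**Theorem 3.3** *On a convex polygon, with $f$ Lipschitz and positive on $\bar\Omega$,*
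$$\lim_{\Lambda\to\infty}m(\Lambda)\log\Lambda=\frac12\sum_z\int_0^{\alpha_z}u_z(\theta)^2\,d\theta .$$

**Proof:** *Lower bound.* Let $\Lambda_k\to\infty$ and $\|D^2\psi_k\|_\infty\le\Lambda_k$. We may suppose that $J(\psi_k)\log\Lambda_k$ has a finite limit. Write $D^2\psi_k=P_k+E_k$ as before, so that $E_k\to0$ in $L^2$.

The functions $\phi_k=\Delta^{-1}\operatorname{tr}E_k$ tend to zero in $H^2$, hence uniformly. The functions $\psi_k-\phi_k$ are subharmonic and nonpositive. By [12, Theorem 4.1.9], they either tend to $-\infty$ locally uniformly, or have a subsequence converging in $L^1_{\rm loc}$ to a subharmonic $v\le0$, with pointwise upper limit at most $v$.

In the second case $P_k\to D^2v$ as distributions. For each mollifier $\zeta$, the Hessian of $v*\zeta$ is then positive semidefinite, with $\det^{1/2}\ge\sqrt f*\zeta$. So $v$ is convex with Monge-Ampère measure at least $f\,dx$, and hence $v\le u$. In both cases, along a subsequence,
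$$\limsup_k\psi_k\le u\quad\text{in }\Omega. \tag{3.2}$$

Since $\psi_k\in C^{1,1}(\bar\Omega)$ vanishes on both sides at $z$, we have $\nabla\psi_k(z)=0$. Also $\partial_r^2\psi_k\ge-|E_k|$, because $P_k>0$. Fix a small $s>0$ and put $r_k=1/(\Lambda_k\log\Lambda_k)$. For almost every $\theta$,
$$\frac{\psi_k(s,\theta)}s=\int_0^s\Bigl(1-\frac rs\Bigr)\partial_r^2\psi_k\,dr\ge-\frac1{\log\Lambda_k}-\Bigl(\log\frac s{r_k}\int_0^s|E_k|^2\,r\,dr\Bigr)^{1/2}.$$
By (3.2) and Fatou's lemma,
$$\lim_k2J(\psi_k)\log\Lambda_k\ge\sum_z\int_0^{\alpha_z}\frac{u(s,\theta)^2}{s^2}\,d\theta .$$
Letting $s\downarrow0$ gives the lower bound.

*Upper bound.* Let $L$ be large, put $\delta=L^{-2}$, and take $v$ from Lemma 3.2. Then
$$u_z\le v_z\le0,\qquad 0\le v_z+v_z''\le C\delta^{-4},\qquad |v_z'|\le C\min(\gamma^{-1/3},\delta^{-4}).$$
The bound by $\gamma^{-1/3}$ follows from Lemma 3.1 and the interior gradient estimate for convex functions. The bound by $\delta^{-4}$ follows from Rolle's theorem.

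Fix smooth functions $a,b\ge0$ on $\mathbb R$, with $a=1$ on $(-\infty,0]$, $a=0$ on $[1,\infty)$, and $b>0$ exactly on $(0,1)$. In each sector $r<\delta/4$ put
$$\psi=r\,\Theta(\tau,\theta),\qquad \tau=\frac1L\log\frac{\delta}{4r},\qquad \Theta=a(\tau)v_z(\theta)-b(\tau)\sin\frac{\pi\theta}\alpha .$$
Elsewhere put $\psi=v$. In the polar frame,
$$rD^2\psi=\begin{pmatrix}0&0\\0&\Theta+\Theta_{\theta\theta}\end{pmatrix}-\frac1L\begin{pmatrix}\Theta_\tau-\Theta_{\tau\tau}/L&\Theta_{\tau\theta}\\ \Theta_{\tau\theta}&\Theta_\tau\end{pmatrix}. \tag{3.3}$$
Since $\psi=0$ for $\tau\ge1$, we have $\psi\in\mathcal V$ and $\|D^2\psi\|_\infty\le CL^{10}e^L$. Moreover
$$\Theta+\Theta_{\theta\theta}\ge b(\tau)\Bigl(\frac{\pi^2}{\alpha^2}-1\Bigr)\sin\frac{\pi\theta}\alpha ,$$
and the right side is positive for $0<\tau<1$ and independent of $L$.

Let $\mathcal R$ be the cone of positive semidefinite matrices of rank at most one. By (3.3),
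$$L\operatorname{dist}(rD^2\psi,\mathcal R)\le C\gamma^{-1/3},$$
and this bound is square integrable in $\theta$.

For fixed $(\tau,\theta)$, the $(2,2)$ entry of (3.3) stays above a positive constant as $L\to\infty$, and the off-diagonal entry is $O(1/L)$. Replacing the $(1,1)$ entry by a suitable number of size $O(L^{-2})$ thus gives an element of $\mathcal R$. Hence
$$\limsup_{L\to\infty}L\operatorname{dist}(rD^2\psi,\mathcal R)\le|a'||u_z|+|b'| .$$
Since $dx/r^2=L\,d\tau\,d\theta$, the reverse Fatou lemma gives
$$\limsup_{L\to\infty}L\int_{r<\delta/4}\operatorname{dist}(D^2\psi,\mathcal R)^2\,dx\le\int_0^1\!\!\int_0^\alpha(|a'||u_z|+|b'|)^2\,d\theta\,d\tau .$$

By (3.1), each element of $\mathcal R$ is within $\sqrt{2f}$ of $K(x)$. Replacing $\mathcal R$ by $K(x)$ therefore increases the $L^2$ norm on the sectors by only $O(\delta)$. Outside the sectors, Lemma 3.2 bounds the contribution to $J$ by $C\delta=o(1/L)$.

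Given $\Lambda$, choose $L$ with $CL^{10}e^L=\Lambda$, so that $L\sim\log\Lambda$. After taking the upper limit in $\Lambda$, scale $b$ to zero and let $\int a'^2\to1$. This concludes the proof. ■

**Corollary 3.4** *For $\Omega=(0,1)^2$ and $f=1$,*
$$m(\Lambda)\sim\frac{\pi-2}{4\log\Lambda}\qquad(\Lambda\to\infty).$$

**Proof:** Up to normalization, $u$ is the surface tension of domino tilings [14, 15]. We verify directly that
$$\nabla u=-\frac1\pi\bigl(\operatorname{arsinh}(\cot\pi x\,\sin\pi y),\ \operatorname{arsinh}(\cot\pi y\,\sin\pi x)\bigr).$$
The Jacobian of the right side is
$$\frac1{\sqrt{1-\cos^2\pi x\cos^2\pi y}}\begin{pmatrix}\sin\pi y/\sin\pi x&-\cos\pi x\cos\pi y\\-\cos\pi x\cos\pi y&\sin\pi x/\sin\pi y\end{pmatrix},$$
which is symmetric and positive definite with determinant one. The field lies in $L^p$ for all finite $p$, and its tangential component tends to zero on each side. Its potential is thus continuous on $\bar\Omega$ and constant on $\partial\Omega$, which proves the formula.

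Put $\beta(\theta)=\operatorname{arsinh}(\cot\theta)$ and $\tilde\beta(\theta)=\beta(\pi/2-\theta)$. At each of the four vertices,
$$u_z=-\frac1\pi(\beta\sin\theta+\tilde\beta\cos\theta).$$
The substitution $s=\beta(\theta)$ gives
$$\int_0^{\pi/2}\beta^2\sin^2\theta\,d\theta=\int_0^\infty\frac{s^2\,ds}{\cosh^3s}=\frac{\pi^3}{16}-\frac\pi2,\qquad \int_0^{\pi/2}\frac{\beta\,d\theta}{\cos\theta}=\int_0^\infty\frac{s\,ds}{\sinh s}=\frac{\pi^2}4 .$$
Integration by parts, with $\beta'=-1/\sin\theta$, gives
$$\int_0^{\pi/2}\beta\tilde\beta\sin\theta\cos\theta\,d\theta=\frac12\int_0^{\pi/2}\Bigl(\tilde\beta\sin\theta+\beta\cos\theta-\frac\beta{\cos\theta}\Bigr)d\theta=\frac\pi2-\frac{\pi^2}8 .$$
Hence $\int u_z^2=(\pi-2)/8$, and Theorem 3.3 applies. ■

## 4 Results on Iterative Methods

The dimension is again arbitrary, and $F=\int_\Omega f$.

A *splitting method with coefficient bound $\Gamma$* produces symmetric matrix fields $X_1,X_2,\dots$, with scalars stored as multiples of $I$. Each step is of one of two kinds.

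* **Local step:** $X_k$ is any measurable field with $|X_k(x)|\le\Gamma\bigl(1+\sum_{i<k}|X_i(x)|\bigr)$ a.e.
* **Global step:** $X_k=\Pi X_i$ or $X_k=D^2\Delta^{-1}\operatorname{tr}X_i$ for some $i<k$.

A nearest point $P\in K(x)$ to $A$ satisfies $|P|\le2|A|+C\sqrt f$. For bounded $f$, the class therefore contains (1.2), started from a Poisson problem with bounded right-hand side. It also contains all variants with momentum or extrapolation whose coefficients are bounded, however these are selected.

**Theorem 4.1** *Let $\Omega=(0,1)^n$. If a splitting method with coefficient bound $\Gamma$ produces $X_k=D^2\psi$ with $\psi\in\mathcal V$, then*
$$J(\psi)\ge\frac{c(n,f)}{k\log(2+\Gamma)} .$$

**Proof:** Extend functions to the torus $(\mathbb R/2\mathbb Z)^n$, oddly in each variable. Extend matrix fields by $X(R_jx)=-R_jX(x)R_j$, where $R_j$ reverses the $j$-th coordinate. The global steps become the Fourier multipliers
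$$\hat X\mapsto\frac{\xi^T\hat X\xi}{|\xi|^4}\,\xi\xi^T,\qquad \hat X\mapsto\frac{\operatorname{tr}\hat X}{|\xi|^2}\,\xi\xi^T\qquad(\xi\ne0).$$
These are polynomials in the Riesz transforms, and hence bounded on $L^4$. So $1+\sum_{i\le k}\|X_i\|_4$ grows by a factor of at most $C+\Gamma$ per step. Now apply Theorem 2.3 with $p=4$. ■

To attain this order, consider the Poisson map of [16, 17],
$$\mathcal Tt=\bigl(2f+|D^2\Delta^{-1}t|^2\bigr)^{1/2},$$
combined with Halpern's iteration [18]:
$$t_0=0,\qquad t_{k+1}=\frac{k+1}{k+2}\,\mathcal Tt_k,\qquad \psi_k=\Delta^{-1}t_k . \tag{4.1}$$
For bounded $f$ this is a splitting method with bounded coefficients. We use the standard potential for Halpern's iteration; see [19, 20]. An energy identity replaces the usual assumption that a fixed point exists.

**Lemma 4.2** *The iterates (4.1) satisfy*
$$J(\psi_k)\le\frac{F}{(\sqrt n-1)^2(k+1)} .$$

**Proof:** By Lemma 2.1, $\mathcal T$ is nonexpansive on $L^2$ and $\|\mathcal Tt\|_2^2=\|t\|_2^2+2F$. With $r_k=t_k-\mathcal Tt_k$, these facts give
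$$\langle r_{k+1}-r_k,t_{k+1}-t_k\rangle\ge\tfrac12\|r_{k+1}-r_k\|_2^2,\qquad \langle r_k,t_k\rangle=\tfrac12\|r_k\|_2^2-F .$$
From (4.1),
$$t_{k+1}-t_k=-r_k-\frac{t_{k+1}}{k+1}=-\frac{(k+1)r_k+t_k}{k+2}.$$
In the inequality, use the first expression against $r_{k+1}$ and the second against $r_k$, and multiply by $(k+1)(k+2)$. It follows that
$$V_k=\tfrac12k(k+1)\|r_k\|_2^2+(k+1)\langle r_k,t_k\rangle$$
is nonincreasing. Since $V_0=0$, we obtain $(k+1)\|r_k\|_2^2\le2F$.

Let $A=D^2\psi_k(x)$. The function $s\mapsto\operatorname{tr}(A+sI)-(2f+|A+sI|^2)^{1/2}$ equals $r_k(x)$ at $s=0$ and has derivative at least $n-\sqrt n$. Hence $\operatorname{dist}(A,K(x))\le|r_k(x)|/(\sqrt n-1)$. ■

These iterates also show that the bounds of Section 2 have the right order in every dimension.

**Corollary 4.3** *Let $\Omega=(0,1)^n$ and $f=1$. Then $m(\Lambda)\le C/\log(2+\Lambda)$. On the uniform grid of $N$ cubes there is a $C^1$ tensor-product cubic $\psi\in\mathcal V$ with $J(\psi)\le C/\log(2+N)$.*

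**Proof:** Work on the torus as in Theorem 4.1, and let $D_y\phi=\phi(\cdot+y)-\phi$. The odd extension of $\mathcal Tt_k$ is $\mathfrak s\,(2+|D^2\psi_k|^2)^{1/2}$, where $\mathfrak s$ is the odd extension of $1$. We have $\|D_y\mathfrak s\|_4\le C|y|^{1/4}$ and $\|\mathcal Tt_k\|_4\le C^{k+1}$. Therefore
$$\|D_yt_{k+1}\|_2\le\|D_yt_k\|_2+C^{k+1}|y|^{1/4},$$
and so $\|D_yt_k\|_2\le C^k|y|^{1/4}$.

Mollify $\psi_k$ with a radial kernel of radius $e^{-C_1k}$, with $C_1$ large. The result $\phi_k$ is odd and periodic, so it vanishes on $\partial\Omega$. It satisfies
$$\|D^2(\phi_k-\psi_k)\|_2\le e^{-k},\qquad \|\phi_k\|_{C^{n+3}}\le e^{C_2k}.$$
Since the distance to $K(x)$ is 1-Lipschitz, $J(\phi_k)\le C/k$. This gives the first claim.

The tensor-product cubic Hermite interpolant of $\phi_k$ vanishes on $\partial\Omega$. Its Hessian differs from $D^2\phi_k$ by at most $CN^{-1/n}e^{C_2k}$. Take $k$ to be the integer part of a small multiple of $\log N$. ■

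We return finally to the relaxation algorithm. The constants below do not depend on the shape of the polytope or on the starting point.

**Theorem 4.4** *Let $0<\omega<2$. For every $\psi^0\in\mathcal V$, the iterates (1.2) satisfy*
$$\frac F8\sqrt{\frac{2-\omega}{n\omega}}\le\liminf_{k\to\infty}\sqrt k\,J(\psi^k)\le\limsup_{k\to\infty}\sqrt k\,J(\psi^k)\le\frac{8F}{\sqrt{n\omega(2-\omega)}} .$$

**Proof:** Put $A_k=D^2\psi^k$, $E_k=A_k-P^{k+1}$ and $G_k=\Pi E_k$. Denote their $L^2$ norms by $a_k,e_k,g_k$. Let $\beta=\omega(2-\omega)$ and $\kappa=\sqrt n/(n-1)$. Then $A_{k+1}=A_k-\omega G_k$, and
$$e_{k+1}^2\le\|E_k-\omega G_k\|_2^2=e_k^2-\beta g_k^2 . \tag{4.2}$$

Drop the indices for a moment. The residual is normal to $K(x)$, so $E=\mu\,\mathcal MP$, where $\mu(x)$ is the multiplier of the secular equation in [1]. Put $t=\mu\operatorname{tr}P=\operatorname{tr}E/(n-1)$, so that $\|t\|_2\le\kappa e$.

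As in the theory of equations with Cordes coefficients [21], we test with $B=D^2\Delta^{-1}t$. Since $\|B\|_2=\|t\|_2$,
$$\kappa ge\ge\langle G,B\rangle=\langle E,B\rangle=\|t\|_2^2-\langle\mu P,B\rangle\ge\tfrac12\bigl(\|t\|_2^2-\|\mu P\|_2^2\bigr)=\int\mu^2f .$$
Consequently
$$\langle G,A\rangle=e^2+\langle E,P\rangle=e^2+2\int\mu f\ge e^2-2\sqrt{\kappa Fge},$$
and therefore
$$a_{j+1}^2+2\omega e_j^2\le a_j^2+\omega^2g_j^2+4\omega\sqrt{\kappa Fg_je_j}. \tag{4.3}$$

Let $S=\sum_{j<k}e_j^2$ and $Z=2\kappa F\sqrt{k/\beta}$. Summation by parts in (4.2) gives $\beta\sum_{j<k}(j+1)g_j^2\le S$. Hölder's inequality with exponents $4,4,2$ then gives
$$\sum_{j<k}\sqrt{\kappa Fg_je_j}\le\sqrt{\kappa F}\,(S/\beta)^{1/4}S^{1/4}\Bigl(\sum_{j<k}(j+1)^{-1/2}\Bigr)^{1/2}\le\sqrt{ZS}.$$
Summing (4.3) and completing the square, we find
$$a_k^2+2\omega(\sqrt S-\sqrt Z)^2\le a_0^2+\omega^2e_0^2/\beta+2\omega Z .$$
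Thus $a_k^2\le(2\omega+o(1))Z$ and $ke_k^2\le S\le(4+o(1))Z$. Since $J(\psi^k)=e_k^2/2$ and $\kappa\le2/\sqrt n$, the upper bound follows.

By Lemma 2.1, $\int\sigma_2(A_k)=0$ and $\|\mathcal MA_k\|_2^2=(n-1)a_k^2$. Hence
$$F=\int\sigma_2(A_k-E_k)\le\sqrt{n-1}\,a_ke_k+\tfrac n2e_k^2 .$$
As $e_k\to0$, this gives
$$e_k^2\ge\frac{(1-o(1))F^2}{2\omega(n-1)Z}=(1-o(1))\,\frac F4\sqrt{\frac{2-\omega}{n\omega k}},$$
which is the lower bound. ■

**Comment:** On the cube with bounded $f$, the step count of (1.2) can thus be reduced to its square root, and no further within splitting methods with bounded coefficients. Newton-type methods, which solve variable-coefficient problems, lie outside this class. Their output is still subject to Theorems 2.3 and 2.4.
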